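# On Adaptivity in Active Risk Estimation: How Much It Can Help

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing each label in light of the previous ones can make model evaluation cheaper, but its worst-case advantage over a sample planned in advance is not understood. We determine this advantage for the task of estimating the risks of all models in a class on a fixed pool. Comparing $M$ adaptive labels with $K\ge M\log_2M$ non-adaptive labels, the largest possible ratio of minimax errors is $\Theta(\log K/\log(K/M))$. For every $K\ge3M$, the same formula holds up to a factor $\log^*M$. The upper bound depends on neither the size of the pool nor the class, and is attained by deliberately biased importance sampling from one fixed proposal. The lower bound uses binary classifiers and two rounds of queries. In particular, Novak's adaption problem has a negative answer even when the inputs are all bounded vectors.

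## 1 Introduction

Evaluating models requires labels, and labels are often the most expensive part of a learning pipeline. Active risk estimation reduces this cost by choosing which points of an unlabelled pool to label (Sawade et al., 2010; Kossen et al., 2021). Frequently the same labels must serve many models, as in model selection or auditing. We then want all of their risk estimates to be accurate at once.

The choice of points can draw on two sources of information. The inputs and the models are known in advance, while the labels arrive one at a time. Using the labels makes the procedure sequential, so we would like to know what it buys.

This is a case of the *adaption problem* of Novak (1996): can adaptivity improve the worst-case error of randomized algorithms for a linear problem by more than a constant factor? Heinrich (2024a) showed that it can. His examples, and the later ones we know of, use inputs with a limited total mass. An adaptive algorithm finds where that mass lies and samples there. Labels have no such limit, since all of them can have full magnitude at once. These examples therefore leave the case of bounded labels open.

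We show that adaptivity helps here too, and we determine by how much. The answer is a trade-off between accuracy and labels. A non-adaptive method that accepts $A$ times the error, for a large constant $A$, needs $M^{1+\Theta(1/A)}$ labels in the worst case to replace $M$ adaptive ones.

Our contributions are the following:

1. We convert any adaptive procedure into an importance sampling estimator with a fixed proposal, at a cost that depends only on the two label budgets.
2. We construct binary classifiers for which this cost is necessary for every non-adaptive design and every estimator. The bounds match up to constants once $K\ge M\log_2M$, and up to $\log^*M$ for $K\ge 3M$.
3. We deduce that adaptivity can save polynomially many labels at any fixed ratio of errors, and we find the order of the exponent.

## 2 The Gain from Adaptivity

A pool of $N$ points has unknown labels $y\in\{\pm1\}^N$. A model $f$ suffers a known loss $\mathcal L_{f,i}(y_i)$ at point $i$. Every function of a binary label is affine, so the pool risk is

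$$
\frac1N\sum_{i=1}^N\mathcal L_{f,i}(y_i)=\mathrm{const}_f+\langle w_f,y\rangle
$$

for a known vector $w_f$. We therefore consider an arbitrary finite family $\mathcal W\subset\mathbb R^N$. Let $W$ be the matrix with these rows, and define the seminorm

$$
\|z\|=\|Wz\|_\infty=\max_{w\in\mathcal W}|\langle w,z\rangle|.
$$

A randomized procedure with budget $M$ reads at most $M$ labels and returns $\tilde R\in\mathbb R^{\mathcal W}$. Its *error* is

$$
\max_{y\in\{\pm1\}^N}\ \mathbb E\,\|\tilde R-Wy\|_\infty .
$$

The procedure is *non-adaptive* if the set of points it reads is chosen independently of $y$. That set may depend on $\mathcal W$, its points may be correlated, and the estimate may be nonlinear. We write $\mathrm{err}_{\rm ad}(M)$ and $\mathrm{err}_{\rm non}(M)$ for the infimum of the error over all procedures and over non-adaptive procedures, respectively.

The *gain from adaptivity*, $\Gamma(M,K)$, is the smallest number such that

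$$
\mathrm{err}_{\rm non}(K)\le\Gamma(M,K)\,\mathrm{err}_{\rm ad}(M)\qquad\text{for all }N\text{ and }\mathcal W .
$$

Throughout, $M\ge10$ and $K\ge3M$ are integers, and

$$
\Lambda=K/M,\qquad S=\min\{s\ge1:\ \log_2^{(s)}M\le\Lambda\},
$$

where $\log_2^{(s)}$ is the $s$-fold iterated logarithm. Thus $S=1$ when $K\ge M\log_2M$, and $S\le\log^*M$ always.

**Theorem 1.** *The gain from adaptivity satisfies*

$$
\frac1{2200}\cdot\frac{\log K}{\log\Lambda}\ \le\ \Gamma(M,K)\ \le\ 10^7\,S\cdot\frac{\log K}{\log\Lambda}.
$$

The upper bound follows from Theorem 2 in §3, and the lower bound from Theorem 3 in §4. We have not optimized the constants.

**Remark 1.** Both proofs also apply when labels range over $[-1,1]^N$. The upper bound further extends to any linear map $T$ from $\mathbb R^N$ to a normed space. Choose finitely many functionals of norm at most one that determine the norm on the range of $T$ up to a factor two, and let $\mathcal W$ consist of their compositions with $T$. Given $\tilde R$, return $T\hat y$ for a minimizer $\hat y$ of $\|W\hat y-\tilde R\|_\infty$. This costs a factor of at most four.

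## 3 Non-Adaptive Risk Estimation: $\tilde R^{\rm PROXY}$

We first define the estimator and state its guarantee. We then derive its proposal from a given adaptive procedure, and finally choose its weights. Vectors indexed by a subset of the pool are extended by zero where needed.

### 3.1 $\tilde R^{\rm PROXY}$: Importance Sampling with Proxies

Split the pool into a set $H$, which is labelled completely, and its complement $L$. Draw $I_1,\dots,I_m$ independently from a proposal $q$ on $L$. Each $w\in\mathcal W$ has a *proxy* $u_w\in\mathbb R^L$, and

$$
\tilde R^{\rm PROXY}_w=\sum_{i\in H}w_iy_i+\frac1m\sum_{t=1}^m\frac{u_{w,I_t}}{q_{I_t}}\,y_{I_t}. \tag{1}
$$

Taking $u_w$ to be the restriction $w_L$ gives ordinary unbiased importance sampling. Other proxies accept a bias of at most $\|w_L-u_w\|_1$ in exchange for smaller fluctuations across the class.

**Theorem 2.** *Suppose that an adaptive procedure with budget $M$ has error at most $\varepsilon$. Then there are $H$, $q$ and proxies, with $|H|\le2M$ and $m=K-2M$, such that for all $y\in[-1,1]^N$,*

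$$
\mathbb E\,\|\tilde R^{\rm PROXY}-Wy\|_\infty\le10^7\,S\,\frac{\log K}{\log\Lambda}\,\varepsilon .
$$

The proof is in Appendix A.7 and rests on the five lemmas below. We fix the adaptive procedure for the rest of this section. We may assume $\mathcal W=-\mathcal W$, since an estimate for $w$ gives one for $-w$.

### 3.2 From Adaptive Procedures to Proposals

We regard the adaptive procedure as a communication channel. It receives a vector of label means and emits a transcript, from which the vector can be recovered approximately. In Appendix A.2 we prove:

**Lemma 1.** *There are a set $H$ with $|H|\le2M$ and complement $L$, transcript laws $P_x$ for $x\in[-\frac12,\frac12]^L$, a decoder $D$, and continuous functions $a_i(x)\ge0$ with $\sum_{i\in L}a_i(x)\le M$, such that:*

*(a) $\mathbb E_{T\sim P_x}\|D(T)-Wx\|_\infty\le5\varepsilon$;*

*(b) $\mathrm{KL}(P_x\,\|\,P_{x'})\le\frac43\sum_ia_i(x)(x_i-x_i')^2$;*

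*(c) $\|z\|\le40\varepsilon\big(1+\sum_ia_i(0)z_i^2\big)$ for all $z\in[-1,1]^L$.*

If $L$ is empty, the first sum in (1) is exact and no sampling is needed. We assume from now on that it is not.

Here $a_i(x)$ is the probability that point $i$ is queried, and its dependence on $x$ is the main obstacle. A procedure can notice a sparse signal and spend its whole budget on it, so a small signal may generate a great deal of information.

Our remedy is to hide the signal among random decoys. If the signal and the decoys are exchangeable, the signal receives only its share of the budget. A fixed-point argument gives one decoy distribution that controls all signals at once. The Lagrange multipliers of that fixed point assign a price $\pi_i$ to each point (see Appendix A.3 for proof).

**Lemma 2.** *For every $\lambda>0$ there are prices $\pi_i\ge0$ with $\sum_i\pi_i\le32M$ and a random background $B$. The background determines a sign $\sigma$, a set of crowded points, and a map $x^B:[-1,1]^L\to[-\frac12,\frac12]^L$. Writing $\psi^B(g)=4\sigma\,(x^B(g)-x^B(0))$, the following hold for all $g\in[-1,1]^L$:*

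*(a) each point is crowded with probability at most $1/16$;*

*(b) $\psi_i^B(g)$ lies between $0$ and $2g_i$, and equals $g_i$ unless $i$ is crowded;*

*(c) $\mathbb E_B\,\mathrm{KL}\big(P_{x^B(g)}\,\|\,P_{x^B(0)}\big)\le\sum_i\pi_ig_i^2+\lambda$.*

Label means are bounded, so the signal is distorted at points where too many decoys meet. We repair this by sending the missing part again with fresh backgrounds. The repair takes $S+2$ stages, and it is the only source of the factor $S$ (proof in Appendix A.4).

**Lemma 3.** *There are prices $\pi_i>a_i(0)$ with $\sum_i\pi_i=34M$, a channel $h\mapsto Q_h$, and a decoder $\hat D$, such that for all $h\in[-1,1]^L$,*

$$
\mathrm{KL}(Q_h\,\|\,Q_0)\le4\sqrt\Lambda\sum_i\pi_ih_i^2+1,\qquad \mathbb E_{Z\sim Q_h}\|\hat D(Z)-Wh\|_\infty\le200S\varepsilon .
$$

The information is now controlled by one fixed quadratic form. We take the normalized prices as our proposal: $q=\pi/(34M)$.

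### 3.3 From Proposals to Proxies

Let $\zeta_1,\dots,\zeta_m$ be independent uniform signs, and let $e_i$ denote the coordinate vectors. The symmetrized sampling noise of (1) is

$$
\xi=\frac1m\sum_{t=1}^m\frac{\zeta_t}{q_{I_t}}\,e_{I_t}.
$$

Set $\tau=1/512$. We choose the proxies to minimize a weighted sum of bias and fluctuation,

$$
G(u)=\max_w\|w_L-u_w\|_1+\tau\,\mathbb E\max_w\langle u_w,\xi\rangle. \tag{2}
$$

The dual of this problem concerns bounded signals that are no more spread out than the noise. Call a random vector $h\in[-1,1]^L$ *admissible* if

$$
\mathbb E\,e^{\langle\theta,h\rangle}\le\mathbb E\,e^{\tau\langle\theta,\xi\rangle}\qquad\text{for all }\theta\in\mathbb R^L .
$$

In Appendices A.5 and A.6 we prove:

**Lemma 4.** *The minimum of $G$ is attained, and it is at most $2\sup\mathbb E\|h\|$, where the supremum is over admissible $h$.*

**Lemma 5.** *Every admissible $h$ satisfies $\mathbb E\|h\|\le3840\,S\,\varepsilon\log K/\log\Lambda$.*

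The idea behind Lemma 5 is to send $h$ through the channel of Lemma 3 and replace it by its posterior mean. This moves $h$ by $O(S\varepsilon)$ and preserves admissibility. It also divides the energy $\mathbb E\sum_i\pi_ih_i^2$ by $\sqrt\Lambda$, because a little information cannot move the mean of an admissible vector far. The energy starts at $O(M)$, so $O(\log K/\log\Lambda)$ repetitions bring it down to one. Lemma 1(c) then bounds what remains.

## 4 Understanding When Adaptivity Helps

The argument above pays for each scale of energy separately. We now construct classifiers for which all of these payments are needed.

Let $b$ and $d$ be powers of two, let $J\ge1$, and put $p=b^{J-1}$. The pool consists of disjoint blocks, arranged in levels $j=0,\dots,J-1$. Level $j$ has $n_j=p/b^j$ blocks. Each of them is an array with $d_j=db^j$ rows and $p^2/b^j$ columns, so every block has $V=dp^2$ points.

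There are $p$ *chains*. Each chain $c$ is assigned one block at every level, in such a way that each block of level $j$ serves $b^j$ chains. The number of columns is a power of two and is at least $p$. We can therefore take $p$ mutually orthogonal sign vectors $\chi_{1,j},\dots,\chi_{p,j}$, indexed by the columns of level $j$, from a Hadamard matrix.

A classifier $f$ is specified by a chain $c$ and a sign $s_{j,k}$ for each row $k$ of each block of that chain. It predicts $s_{j,k}\chi_{c,j}(v)$ at entry $(k,v)$ of the chain's level-$j$ block, and $+1$ outside the chain's blocks. Its zero-one risk is $\frac12-\frac1{2N}\langle f,y\rangle$.

**Theorem 3.** *For suitable $b$, $d$ and $J$, the pool has at most $KM$ points, and there is an $\varepsilon>0$ with the following property. A procedure with budget $M$ and two rounds of queries estimates all of these zero-one risks with error at most $\varepsilon$, whereas*

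$$
\mathrm{err}_{\rm non}(K)\ge\frac1{2200}\cdot\frac{\log K}{\log\Lambda}\,\varepsilon .
$$

The proof is in Appendix A.8. For intuition, say that a chain is *active* at a level if the rows of its block correlate with its sign vector. Activity is cheap to detect from pairs of labels in the same row. Estimating all the row correlations is expensive.

By orthogonality, only $O(n_j)$ chains can be active at level $j$. For those few chains we can afford to estimate all the lower levels, because their blocks have far fewer rows. On each chain, an adaptive procedure thus misses essentially only the highest active level. A non-adaptive procedure does not know which chains will be active, and on some chain it misses half of all the levels.

## 5 Related Work

For deterministic algorithms and linear problems, adaptivity improves the worst-case error by at most a factor of two (Gal and Micchelli, 1980; Traub and Woźniakowski, 1980). Novak (1996) asked whether a constant also suffices for randomized algorithms; see also Open Problem 20 of Novak and Woźniakowski (2008).

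Heinrich (2023; 2024a; 2024b) answered this with polynomial gaps for point queries. Kunsch, Novak and Wnuk (2023) and Kunsch and Wnuk (2024) obtained gaps for general linear measurements. Krieg, Novak and Ullrich (2024) give upper bounds for general convex input sets. The gap examples in this line of work use $\ell_p$ balls or mixed-norm balls with a finite outer exponent. We know of no published example with an unbounded gain for coordinate queries on the cube. Our two-round procedure shares its outline with Heinrich's algorithms, which estimate norms and then allocate samples. It differs in that the energy found at one level determines the allocation at other levels.

In machine learning, Sawade et al. (2010) and Kossen et al. (2021) design proposals for evaluating a given model. Chen, Valiant and Valiant (2020) study mean estimation for worst-case bounded data under sampling that does not depend on the values. Hu, Peale and Reingold (2022) use seminorms like ours to characterize the i.i.d. sample complexity of outcome indistinguishability by metric entropy, up to factors polynomial in the inverse accuracy.

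Several of our tools adapt known ideas. Hiding one input among independent copies is the direct-sum method of information complexity (Chakrabarti et al., 2001; Bar-Yossef et al., 2004). Bounding a conditional mean by mutual information follows Russo and Zou (2016). The tower schedule of retries in Lemma 3 is familiar from parallel load balancing (Lenzen and Wattenhofer, 2011). The split of a class into an $\ell_1$-small part and a part with small fluctuations has the form used for Bernoulli processes by Bednorz and Latała (2014), although we do not use their theorem.

## 6 Adaptivity in the Context of Label Complexity

A logarithmic ratio of errors might suggest that adaptivity saves few labels. The dependence on $K$ in Theorem 1 shows that the saving can be polynomial.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every $A\ge c_2$ and all sufficiently large $M$, depending on $A$.*

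*(i) Whenever $M$ adaptive labels give error $\varepsilon$, at most $M^{1+c_2/A}$ non-adaptive labels give error at most $A\varepsilon$.*

*(ii) For some class of binary classifiers and some $\varepsilon>0$, error at most $\varepsilon$ is attained with $M$ adaptive labels, while error $A\varepsilon$ requires more than $M^{1+c_1/A}$ non-adaptive labels.*

*Proof.* Fix $0<\gamma\le1$ and take $K=\lfloor M^{1+\gamma}\rfloor$. For large $M$ we have $S=1$ and $1/\gamma<\log K/\log\Lambda<3/\gamma$. Apply Theorem 2 with $\gamma=3\cdot10^7/A$ and Theorem 3 with $\gamma=1/(2200A)$. ∎

## 7 Conclusions

Adaptivity can improve the simultaneous evaluation of many models, even in the worst case over bounded labels. Its largest gain has order $\log K/\log(K/M)$ as soon as $K/M$ exceeds both $3$ and any fixed iterated logarithm of $M$. Two rounds suffice to realize this gain, and importance sampling with proxies suffices to concede no more.

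Three limitations remain. When $K/M$ is a constant, we locate the gain only between $\log M$ and $\log M\cdot\log^*M$, up to constant factors. We give no upper bound for $K<3M$. Finally, the proposal in Theorem 2 comes from a fixed point, and we do not claim that it can be computed efficiently.

## A Proofs

### A.1 Standard Tools

**Contraction and symmetrization** (Ledoux and Talagrand, 1991). Let $\zeta_i$ be independent uniform signs. For any seminorm, fixed vectors $v_i$ and numbers $|t_i|\le1$,

$$
\mathbb E\Big\|\sum_i\zeta_it_iv_i\Big\|\le\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|.
$$

For independent integrable vectors $X_i$, independent of the signs, $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum_i\zeta_iX_i\|$.

**Information inequalities.** We use natural logarithms, the chain rule for KL divergence, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If $Z\sim Q_h$ given $h$, then $I(h;Z)\le\mathbb E\,\mathrm{KL}(Q_h\|Q)$ for every fixed law $Q$. The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi$ for bounded $\varphi$.

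**Ky Fan's inequality** (Fan, 1972). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:\mathcal K\times\mathcal K\to\mathbb R$ be continuous in its first argument and concave in its second. Then some $\mu\in\mathcal K$ satisfies $\sup_\nu F(\mu,\nu)\le\sup_\nu F(\nu,\nu)$.

**Lagrange duality** (Luenberger, 1969). Let $f,g_1,\dots,g_r$ be affine functions on a convex set containing a point where all $g_i<0$. If $\sup\{f:\text{all }g_i\le0\}$ is finite, then it equals $\sup(f-\sum_i\pi_ig_i)$ for some $\pi\ge0$.

### A.2 Proof of Lemma 1

We may assume that the procedure never repeats a query. Its transcript $T$ consists of its random seed and the labels it reads. We write $\odot$ for the coordinatewise product.

**Choice of $H$.** Run the procedure on uniformly random labels, and let $U$ be the set of unqueried points. Given $T$, the labels on $U$ are uniform. Flipping all of them preserves both $T$ and the joint law of $(T,y)$, and it changes $y$ by $2y_U$. The triangle inequality therefore gives $\mathbb E\|y_U\|\le\varepsilon$.

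Let $\zeta$ be an independent vector of uniform signs. Then $\zeta_U$ has the same law as $y_U$. Put $\rho_i=\Pr(i\in U)$. Jensen's inequality over $U$ gives $\mathbb E\|\rho\odot\zeta\|\le\varepsilon$.

Set $H=\{i:\rho_i<1/2\}$. Since $\sum_i(1-\rho_i)\le M$, we have $|H|\le2M$. By contraction,

$$
\mathbb E\|\zeta_L\|\le2\varepsilon. \tag{3}
$$

Now fix the labels on $H$ to $+1$, and draw those on $L$ independently with means $x_i$. Let $P_x$ be the law of $T$, and let $a_i(x)$ be the probability that $i$ is queried. Each $a_i$ is a polynomial in $x$, and $\sum_ia_i(x)\le M$. Define $D(T)=\tilde R-W\mathbf 1_H$.

**(a)** The error guarantee gives $\mathbb E\|D(T)-Wy_L\|_\infty\le\varepsilon$. Let $y'$ be an independent copy of $y$. Jensen's inequality, contraction and (3) give

$$
\mathbb E\|y_L-x\|\le\mathbb E\|(y-y')_L\|=\mathbb E\|\zeta\odot(y-y')_L\|\le4\varepsilon .
$$

Adding the two bounds proves (a).

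**(b)** The divergence between signs with means $x_i$ and $x_i'$ is at most their chi-squared divergence. This equals $(x_i-x_i')^2/(1-x_i'^2)\le\frac43(x_i-x_i')^2$. A newly queried label is independent of the past, so the chain rule counts this divergence once if $i$ is queried and not at all otherwise. Taking expectations under $P_x$ proves (b).

**(c)** Put $\kappa=\max\{1,(\sum_ia_i(0)z_i^2)^{1/2}\}$ and $x=z/(2\kappa)$. By (b), $\mathrm{KL}(P_0\|P_x)\le1/3$, so $\mathrm{TV}(P_0,P_x)\le1/2$. By (a),

$$
10\varepsilon\ge\int\big(\|D\|_\infty+\|D-Wx\|_\infty\big)\,d(P_0\wedge P_x)\ge\tfrac12\|x\| .
$$

Hence $\|z\|\le40\kappa\varepsilon$, and $\kappa\le1+\sum_ia_i(0)z_i^2$. ∎

### A.3 Proof of the Existence of Prices: Lemma 2

Fix an integer $n\ge\max\{2,M/\lambda\}$.

**A bounded way to add signals.** For $t\in[-1,1]^n$, write $s=\sum_jt_j$ and $v=\sum_jt_j^2$. Define the continuous symmetric function

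$$
\Phi(t)=\operatorname{clip}_{[-2,2]}\left(\frac{s}{\max\{1,\sqrt{v/2}\}}\right).
$$

As a function of $t_j$, it is Lipschitz and piecewise smooth. Its derivative is zero where clipping occurs. Elsewhere the derivative is $1$ if $v<2$, and $\sqrt{2/v}\,(1-st_j/v)$ if $v>2$. In the last case $|s|\le\sqrt{2v}\le v$. Thus, almost everywhere on each coordinate line,

$$
0\le\partial_j\Phi\le2\min\{1,\sqrt{2/v}\}. \tag{4}
$$

Let $t^{(j)}$ be $t$ with its $j$-th entry replaced by zero. Then

$$
\sum_{j=1}^n\big(\Phi(t)-\Phi(t^{(j)})\big)^2\le12. \tag{5}
$$

Indeed, if $v\le3$, then (4) bounds the sum by $4v$. If $v>3$, the sum of squared entries stays at least $v-1$ on the segment from $t^{(j)}$ to $t$. In that case (4) bounds the sum by $8v/(v-1)\le12$.

**Backgrounds.** Let $\mathcal K$ be the set of probability measures $\mu$ on $[-1,1]^L$ that are invariant under $g\mapsto-g$ and satisfy

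$$
\int g_i^2\,d\mu\le\frac1{32n}\qquad\text{for all }i\in L. \tag{6}
$$

This set is nonempty, convex and weakly compact. Given $\mu\in\mathcal K$, let $B=(\sigma,g^2,\dots,g^n)$ consist of a uniform sign and $n-1$ draws from $\mu$, all independent. Superscripts here index the draws. Define

$$
x_i^B(g)=\tfrac14\,\Phi(\sigma g_i,\ g_i^{2},\dots,g_i^{n}).
$$

Call $i$ *crowded* if $|\sum_{j\ge2}g_i^{j}|>1$ or $\sum_{j\ge2}(g_i^{j})^2>1$. The draws have mean zero, so Chebyshev's and Markov's inequalities bound the probability of each event by $1/32$. This proves (a).

If $i$ is not crowded, neither rescaling nor clipping changes the sum, whatever the value of $g_i$. Then $\psi_i^B(g)=g_i$. In all cases, (4) shows that $\psi_i^B(g)$ is $g_i$ times a number in $[0,2]$. This proves (b).

**The fixed point.** Define

$$
c_\mu(g)=\frac43\,\mathbb E_B\sum_ia_i\big(x^B(g)\big)\big(x_i^B(g)-x_i^B(0)\big)^2 .
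$$

By Lemma 1(b), this bounds the left side of (c). It is even in $g$, because $\sigma$ is uniform, and $c_\mu(0)=0$.

Let $F(\mu,\nu)=\int c_\mu\,d\nu$. This is the integral of a fixed continuous function against $\nu\otimes\mu^{\otimes(n-1)}$, so it is continuous in $\mu$ and affine in $\nu$.

When $g\sim\mu$, the vector $\sigma g$ and the $n-1$ decoys are i.i.d., and $x^B(g)$ is a symmetric function of them. We may therefore average over which of the $n$ vectors is replaced by zero. Using (5) and $\sum_ia_i\le M$, we obtain

$$
F(\mu,\mu)\le\frac43\cdot\frac1n\cdot\frac{12}{16}\cdot M=\frac Mn .
$$

Ky Fan's inequality now gives a $\mu\in\mathcal K$ with $\int c_\mu\,d\nu\le M/n$ for all $\nu\in\mathcal K$. Since $c_\mu$ is even, the same bound holds for every probability measure $\nu$ satisfying (6), whether symmetric or not.

**Prices.** The point mass at zero satisfies (6) strictly. Lagrange duality therefore gives $\pi\ge0$ with

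$$
\sup_{g\in[-1,1]^L}\Big\{c_\mu(g)-\sum_i\pi_i\,|g_i|^2\Big\}+\frac1{32n}\sum_i\pi_i\le\frac Mn .
$$

Both terms on the left are nonnegative, the first because we can take $g=0$. Hence $\sum_i\pi_i\le32M$ and $c_\mu(g)\le\sum_i\pi_i|g_i|^2+M/n$. This proves (c). ∎

### A.4 Proof of the Channel Construction: Lemma 3

Put $r_1=\lfloor\sqrt\Lambda\rfloor\ge1$ and $r_{s+1}=2^{r_s}$. Then $r_3\ge4^{r_1}\ge(r_1+1)^2>\Lambda$. The definition of $S$ now gives $r_{S+3}\ge M$, and so $4^{r_{S+2}}\ge M$.

The channel has $S+2$ stages, and stage $s$ consists of $2r_s$ runs. Apply Lemma 2 with $\lambda$ equal to the reciprocal of the total number of runs. Add $a_i(0)$ to each price, and then add a common positive constant so that the prices sum to $34M$. Lemma 2(c) remains true for these larger prices.

**One stage.** Write $r=r_s$. The stage receives a residual $z(0)\in[-1,1]^L$. This is $h$ in the first stage, and the last residual of the previous stage afterwards. In run $t=1,\dots,2r$, draw a fresh background $B_t$ and set

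$$
g_i(t)=\operatorname{sgn}\big(z_i(t-1)\big)\min\big\{|z_i(0)|,\ r|z_i(t-1)|\big\},\qquad z(t)=z(t-1)-\frac1r\,\psi^{B_t}(g(t)).
$$

Then draw $T_t\sim P_{x^{B_t}(g(t))}$. The output $Z$ lists the pairs $(B_t,T_t)$ from all stages, and $Q_h$ is its law.

By Lemma 2(b), the amount subtracted from $z_i(t-1)$ lies between $0$ and $2z_i(t-1)$. So $|z_i(t)|$ never increases. If $i$ is not crowded in run $t$, then

$$
|z_i(t)|=\max\big\{0,\ |z_i(t-1)|-|z_i(0)|/r\big\}.
$$

The residual at $i$ thus vanishes after $r$ uncrowded runs. The probability of having fewer than $r$ such runs is at most $\binom{2r}{r}16^{-r}\le4^{-r}$. Consequently,

$$
\mathbb E\big[z_i(2r)^2\mid z(0)\big]\le4^{-r}z_i(0)^2. \tag{7}
$$

**Divergence.** The law of the backgrounds does not depend on $h$, and the transcripts are independent given the backgrounds. When $h=0$, every $g(t)$ is zero. Therefore $\mathrm{KL}(Q_h\|Q_0)$ is the sum over all runs of

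$$
\mathbb E\,\mathrm{KL}\big(P_{x^{B_t}(g(t))}\,\|\,P_{x^{B_t}(0)}\big).
$$

Each $g(t)$ is independent of $B_t$ and satisfies $|g_i(t)|\le|z_i(0)|$. Lemma 2(c) and (7) give

$$
\mathrm{KL}(Q_h\|Q_0)\le1+\Big(\sum_{s=1}^{S+2}2r_s\prod_{s'<s}4^{-r_{s'}}\Big)\sum_i\pi_ih_i^2 .
$$

For $s\ge2$ we have $r_s4^{-r_{s-1}}=2^{-r_{s-1}}\le1/2$, so the $s$-th term is at most $2\cdot2^{-(s-1)}$. The sum in parentheses is thus at most $2r_1+2\le4\sqrt\Lambda$.

**Decoding.** Let $z^*$ be the residual after the last stage. Then $h-z^*$ is the sum over all runs of $\psi^{B_t}(g(t))/r_s$. Define $\hat D(Z)$ to be the corresponding sum of

$$
\frac{4\sigma_t}{r_s}\big(D(T_t)-Wx^{B_t}(0)\big).
$$

By Lemma 1(a), each run contributes expected error at most $20\varepsilon/r_s$, so each stage contributes at most $40\varepsilon$. By (7), $\mathbb E\sum_ia_i(0)(z_i^*)^2\le M4^{-r_{S+2}}\le1$. Lemma 1(c) then gives $\mathbb E\|z^*\|\le80\varepsilon$. The total error is at most $40(S+2)\varepsilon+80\varepsilon\le200S\varepsilon$. ∎

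### A.5 Proof of the Dual Bound: Lemma 4

The first term of (2) is the maximum of $\sum_w\langle w_L-u_w,\alpha_w\rangle$ over families of vectors with $\sum_w\|\alpha_w\|_\infty\le1$.

The second term is the maximum of $\sum_w\langle u_w,\beta_w\rangle$ over families of the form

$$
\beta_w=\tau\,\mathbb E\big[\xi\,\mathbf 1\{\mathbf w=w\}\big],
$$

where $\mathbf w$ is any random element of $\mathcal W$ coupled with $\xi$. Both maxima are over polytopes, since $\xi$ takes finitely many values.

The function $G$ is nonnegative, because $\mathbb E\xi=0$. By linear programming duality its minimum is attained, and we may exchange the minimum and the maximum. The inner minimum over $u$ is $-\infty$ unless $\alpha=\beta$.

Hence there is a coupling for which $h_0=\tau\,\mathbb E[\xi\mid\mathbf w]$ satisfies

$$
\mathbb E\|h_0\|_\infty\le1,\qquad\min G=\mathbb E\langle\mathbf w,h_0\rangle\le\mathbb E\|h_0\| .
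$$

The vector $h_0$ lies in the cube only on average, so we rescale it and reweight its law. Let $t=\max\{1,\|h_0\|_\infty\}$, and note that $1\le\mathbb Et\le2$. Let $\tilde{\mathbb E}$ denote expectation under the law with density $t/\mathbb Et$, and put $h=h_0/t\in[-1,1]^L$. Then

$$
\mathbb E\|h_0\|=(\mathbb Et)\,\tilde{\mathbb E}\|h\|\le2\,\tilde{\mathbb E}\|h\| .
$$

It remains to check admissibility under the new law. The function $\varphi(z)=e^{\langle\theta,z\rangle}-1$ is convex with $\varphi(0)=0$, so $t\,\varphi(h_0/t)\le\varphi(h_0)$. Jensen's inequality gives

$$
\tilde{\mathbb E}\,\varphi(h)\le\frac{\mathbb E\,\varphi(h_0)}{\mathbb Et}\le\frac{\mathbb E\,\varphi(\tau\xi)}{\mathbb Et}\le\mathbb E\,\varphi(\tau\xi).
$$

The last step uses $\mathbb E\,\varphi(\tau\xi)\ge\varphi(0)=0$. ∎

### A.6 Proof That Admissible Vectors Are Small: Lemma 5

Write $\mathcal E(h)=\mathbb E\sum_i\pi_ih_i^2$, which is at most $34M$. Given an admissible $h$, draw $Z\sim Q_h$ and put $h'=\mathbb E[h\mid Z]$. By Jensen's inequality, $h'$ is admissible and

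$$
\mathbb E\|h-h'\|\le\mathbb E\|Wh-\hat D(Z)\|_\infty+\mathbb E\|\hat D(Z)-Wh'\|_\infty\le400S\varepsilon. \tag{8}
$$

We next compare the energies of $h$ and $h'$. For $z\in[-1,1]^L$, take $\theta_i=mq_iz_i/\tau$. Then $\tau\langle\theta,\xi\rangle=\sum_t\zeta_tz_{I_t}$. Admissibility and the bound $\cosh z_i\le1+z_i^2$ give

$$
\log\mathbb E\,e^{\langle\theta,h\rangle}\le m\log\sum_iq_i\cosh z_i\le m\sum_iq_iz_i^2 .
$$

For each value of $Z$, apply the Donsker–Varadhan inequality to the posterior and the prior of $h$, with this $\theta$ and $z=h'$. Averaging over $Z$ yields

$$
I(h;Z)\ge\Big(\frac1\tau-1\Big)\,m\,\mathbb E\sum_iq_ih_i'^2=\frac{511\,m}{34M}\,\mathcal E(h')\ge5\Lambda\,\mathcal E(h'),
$$

where we used $m=K-2M\ge K/3$. On the other hand, Lemma 3 gives $I(h;Z)\le4\sqrt\Lambda\,\mathcal E(h)+1$. Therefore

$$
\mathcal E(h')\le\Lambda^{-1/2}\max\{1,\mathcal E(h)\}.
$$

Repeat the step $\ell=\lceil2\log(34M)/\log\Lambda\rceil$ times. The final vector has energy at most one. Since $\pi_i\ge a_i(0)$, Lemma 1(c) bounds its expected seminorm by $80\varepsilon$. Summing (8) over the steps,

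$$
\mathbb E\|h\|\le400S\ell\varepsilon+80\varepsilon\le480S\ell\varepsilon .
$$

Finally, $\Lambda\ge3$ gives $\ell\le8+2\log M/\log\Lambda\le8\log K/\log\Lambda$. ∎

### A.7 Proof of the Error Bound for $\tilde R^{\rm PROXY}$: Theorem 2

The estimator reads at most $|H|+m\le K$ labels.

The function $G$ is convex and is unchanged by the substitution $u_w\mapsto-u_{-w}$. It therefore has a minimizer with $u_{-w}=-u_w$. For this minimizer, $\max_w\langle u_w,\xi\rangle=\max_w|\langle u_w,\xi\rangle|$.

Fix $y\in[-1,1]^N$. The second sum in (1) has mean $\langle u_w,y_L\rangle$, which is within $\|w_L-u_w\|_1$ of $\langle w_L,y_L\rangle$. Symmetrization, followed by contraction to remove the factors $y_{I_t}$, gives

$$
\mathbb E\|\tilde R^{\rm PROXY}-Wy\|_\infty\le\max_w\|w_L-u_w\|_1+2\,\mathbb E\max_w|\langle u_w,\xi\rangle|\le1024\,G(u).
$$

Lemmas 4 and 5 complete the proof, since $1024\cdot2\cdot3840<10^7$. ∎

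### A.8 Proof That Adaptivity Helps: Theorem 3

**Parameters.** Let $b$ be the power of two in $[1024\Lambda,2048\Lambda)$. Let $J\ge1$ be the largest integer for which $p=b^{J-1}$ satisfies $10p^5\le M$. Let $d$ be the power of two with

$$
2K\le Jpd<4K .
$$

We have $J^2\le p$ and $d\ge60p^4/J\ge p^3$, so $Jp\le\sqrt d$. There are at most $2p$ blocks, and hence $N\le2dp^3\le8Kp^2\le KM$.

Maximality of $J$ gives $K=\Lambda M<10\Lambda b^{5J}\le b^{6J}$. Since $b<2048\Lambda\le\Lambda^8$,

$$
J\ge\frac{\log K}{48\log\Lambda}. \tag{9}
$$

Estimating the zero-one risks is equivalent, up to a common scale factor, to estimating the quantities $\langle f,y\rangle/V$. In these units we show that the non-adaptive error is at least $J/2$ and that two rounds give error at most $22$. Together with (9), this proves the theorem, as $44\cdot48<2200$.

**Non-adaptive procedures.** Let $K_{c,j}$ be the number of queries in the level-$j$ block of chain $c$. That block serves $b^j$ chains and has $db^j$ rows, so

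$$
\frac1p\sum_c\sum_j\frac{K_{c,j}}{d_j}\le\frac K{pd}\le\frac J2 .
$$

The queries do not depend on the labels. We can therefore fix a chain $c$ with $\mathbb E\sum_jK_{c,j}/d_j\le J/2$ before choosing the labels.

Let $y$ be the prediction vector of a classifier on chain $c$ with independent uniform row signs. Form $y'$ by flipping every row of that chain's blocks in which no label is queried. Then $y'$ has the same joint law with the procedure's randomness as $y$, and it produces the same output. For the classifier $f=y$,

$$
\frac{\langle f,y-y'\rangle}V\ge2\sum_j\Big(1-\frac{K_{c,j}}{d_j}\Big).
$$

The right side has expectation at least $J$. By the triangle inequality, the expected maximum errors on $y$ and on $y'$ sum to at least $J$. They are equal, so the error is at least $J/2$.

**What the adaptive procedure estimates.** Fix any $y\in[-1,1]^N$. For a row $k$ of the level-$j$ block of chain $c$, let $\theta_{c,j}(k)$ be the average over columns $v$ of $\chi_{c,j}(v)\,y(k,v)$. Let $o_c$ be the sum of the labels outside the blocks of $c$, divided by $V$. Then

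$$
\frac{\langle f,y\rangle}V=o_c+\sum_j\frac1{d_j}\sum_ks_{j,k}\,\theta_{c,j}(k).
$$

We substitute estimates $\hat o_c$ and $\hat\theta_{c,j}(k)\in[-1,1]$ into this formula. The maximum error over all classifiers is then at most

$$
\max_c|\hat o_c-o_c|+\max_c\sum_j\Delta_{c,j},\qquad\text{where}\quad\Delta_{c,j}=\frac1{d_j}\sum_k\big|\hat\theta_{c,j}(k)-\theta_{c,j}(k)\big|. \tag{10}
$$

Define the energies $\eta_{c,j}=d_j^{-1}\sum_k\theta_{c,j}(k)^2\in[0,1]$. Bessel's inequality, applied to each row of each block, gives

$$
\sum_c\eta_{c,j}\le n_j. \tag{11}
$$

**First round.** Query $p^4$ independent uniform points of the pool, and let $\hat o_c$ be the resulting unbiased Monte Carlo estimate. Since $N/V\le2p$, its standard deviation is at most $2/p$. Hence $\mathbb E\max_c|\hat o_c-o_c|\le2$.

In each block, also draw $p^4$ independent triples $(k,v,v')$, each consisting of a uniform row and two independent uniform columns. Query both entries of each triple. For each chain $c$ served by the block, let $\hat\eta_{c,j}$ be the average of

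$$
\chi_{c,j}(v)\,\chi_{c,j}(v')\,y(k,v)\,y(k,v').
$$

This is unbiased for $\eta_{c,j}$ and has variance at most $p^{-4}$. The round uses at most $p^4+4p^5\le M/2$ labels.

Let $\mathcal G$ be the event that $|\hat\eta_{c,j}-\eta_{c,j}|\le1/p$ for all $c$ and $j$. By Chebyshev's inequality and a union bound, it fails with probability at most $J/p\le1/J$.

Let $\tilde\eta_{c,j}$ be $\hat\eta_{c,j}+1/p$ clipped to $[0,1]$. On $\mathcal G$ we have $\eta_{c,j}\le\tilde\eta_{c,j}\le\eta_{c,j}+2/p$, and then (11) gives

$$
\sum_c\tilde\eta_{c,j}\le3n_j\qquad\text{for all }j. \tag{12}
$$

**Second round.** If (12) fails, set every $\hat\theta_{c,j}$ to zero and stop. Otherwise put

$$
t_{c,j}=\Big\lfloor\max_{l>j}16^{\,l-j}\,\tilde\eta_{c,l}\Big\rfloor,\qquad t_{c,J-1}=0 .
$$

If $t_{c,j}\tilde\eta_{c,j}\ge1$, query $t_{c,j}$ fresh independent uniform entries in each row of the block, and estimate each $\theta_{c,j}(k)$ by its sample average. If not, set $\hat\theta_{c,j}=0$.

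By (12), the number of labels used in this round is at most

$$
\sum_{c,j}d_jt_{c,j}\le\sum_l3n_l\sum_{j<l}db^j16^{\,l-j}=3pd\sum_l\sum_{j<l}\Big(\frac{16}b\Big)^{l-j}\le\frac{96Jpd}b<\frac M2 .
$$

The two rounds together therefore always respect the budget.

**Error of the second round.** Condition on a first round in $\mathcal G$, and let $\delta_{c,j}$ be the conditional mean of $\Delta_{c,j}$. The zero estimate has $\Delta_{c,j}\le\tilde\eta_{c,j}^{1/2}$, and the sample average has $\delta_{c,j}\le t_{c,j}^{-1/2}$. Our rule selects the smaller of these bounds, so

$$
\delta_{c,j}\le\min\big\{\tilde\eta_{c,j}^{1/2},\ t_{c,j}^{-1/2}\big\}.
$$

For $l>j$, put $X=16^{\,l-j}\tilde\eta_{c,l}$. If $X\ge1$, then $t_{c,j}\ge X/2$. If $X<1$, we use $\delta_{c,j}\le1$. In either case $\delta_{c,j}\le\sqrt{2/X}$.

Fix a chain $c$. Levels with $\tilde\eta_{c,j}=0$ contribute nothing. Group the other levels by the integer $\kappa\ge0$ for which $4^{-\kappa-1}<\tilde\eta_{c,j}\le4^{-\kappa}$. Let $l$ be the highest level in group $\kappa$. A member $j=l-s$ of that group, with $s\ge0$, satisfies

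$$
\delta_{c,j}\le\min\big\{2^{-\kappa},\ 2^{\kappa+2-2s}\big\}\le\big(2^{-\kappa}\big)^{3/4}\big(2^{\kappa+2-2s}\big)^{1/4}=2^{(1-\kappa-s)/2}.
$$

Summing over $\kappa,s\ge0$ gives, for every chain,

$$
\sum_j\delta_{c,j}\le\frac{\sqrt2}{(1-2^{-1/2})^2}<17 .
$$

Each $\Delta_{c,j}$ is conditionally an average of at least $d$ independent variables in $[0,2]$. So $\mathbb E|\Delta_{c,j}-\delta_{c,j}|\le d^{-1/2}$, and the conditional mean of $\max_c\sum_j\Delta_{c,j}$ is at most $17+Jp/\sqrt d\le18$.

Outside $\mathcal G$ this maximum is at most $2J$, which adds at most $2$ to its expectation. By (10), the error of the procedure is at most $2+18+2=22$. ∎
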